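# Tight Sample Complexity for Offline Learning of Nash Stable Overlapping Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much logged data is needed to place $n$ selfish agents in $k$ possibly overlapping coalitions so that nobody gains more than $\varepsilon$ by deviating. For semi-bandit feedback, Cohen (2026) states that $\tilde O(c^2n^7k^2/\varepsilon^2)$ samples suffice when the data cover the relevant coalition sizes with coefficient $c$. We show that this statement is false, because it also matters how evenly the data treat different pairs of agents. We measure this by a balance coefficient $\kappa$, which equals $1$ for policies that treat all agents alike, and prove that the sample complexity is $\tilde\Theta(\kappa c\,n^2k^2/\varepsilon^2)$. The upper bound allows mixed equilibria and utilities that depend arbitrarily on coalition size. For bandit feedback we keep Cohen's assumption, improve the sample bound by a factor of $n^2$, and prove optimality up to a constant. Coverage of a pure equilibrium can save a further factor of nearly $nk$, and this rate is also tight.

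## 1 Introduction

A hospital staffs several care teams, and a clinician may serve on more than one. Two clinicians can work well together in surgery and poorly in triage, or well in a small team and poorly in a large one. The hospital cannot experiment with its rosters, so it must rely on archived evaluations to find an assignment that nobody wants to leave. An archive may contain teams of every size and still say nothing about two people who never served together. What must the archive contain, and how large must it be?

Such questions belong to the theory of *hedonic games* [2, 7]. Cohen [4] formalized them as offline learning in *possibly overlapping coalition formation* (POCF) games. The main theorem of [4] concerns semi-bandit feedback, in which each pairwise utility is logged, and assumes only that the relevant coalition sizes are covered. A second theorem treats bandit feedback, in which only each agent's total is logged. The optimality results there concern the exponent of $\varepsilon$.

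In this paper, we determine the dependence on the number of agents, the number of coalitions and the coverage as well.

**Contributions.** The table lists sample complexities for a small constant failure probability and sufficiently small $\varepsilon$. Here $\Lambda=1/c_{\rm act}$ is the reciprocal of the action coverage constant of [4].

| Feedback | Stated in [4] | This paper |
|---|---|---|
| Semi-bandit | $\tilde O(c^2n^7k^2/\varepsilon^2)$ | $\tilde\Theta(\kappa c\,n^2k^2/\varepsilon^2)$ |
| Bandit | $\tilde O(\Lambda n^4k^2/\varepsilon^2)$ | $\Theta(\Lambda n^2k^2/\varepsilon^2)$ |
| Bandit, pure equilibrium covered, $\Lambda\le nk$ | $\tilde O(\Lambda n^4k^2/\varepsilon^2)$ | $\Theta(\Lambda^2nk\log(enk/\Lambda)/\varepsilon^2)$ |

Theorem 1 shows that the factor $\kappa$ is unavoidable, and its case $\kappa=\infty$ refutes [4, Theorem 3]. Our main result, Theorem 2, gives the matching upper bound up to logarithms. When $\kappa=1$, as for the uniformly random policy in the experiments of [4], it improves the stated bound by a factor of $cn^5$. It also permits size-dependent utilities, although these have about $n$ times as many parameters. Theorems 3 and 4 give the bandit rates. All our guarantees are statistical: as in [4], the learner solves an optimization problem that we do not claim is tractable.

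## 2 Related Works

Cui and Du [5] and Zhong et al. [17] identified coverage of unilateral deviations as the central requirement in offline games. Minimizing an upper confidence bound on the equilibrium gap is due to Cui and Du [6], who also attach bonuses to whole strategies. Their general bound scales with the total number of actions, which here can be exponential in $k$. Zhang, Bai and Jiang [16] extend the method to function approximation. Chen and Zhang [3] replace pessimism by KL regularization under a different coverage condition.

Apart from [4], the closest work is that of Jiang et al. [10] on offline congestion games, which relates the feedback type to the coverage required. In those games the load of a facility determines its reward. In POCF games the identities of the members matter too, which is why covering sizes does not suffice.

Our general bandit upper bound uses the mean-feature confidence ellipsoids of Zanette, Wainwright and Brunskill [15] and Li, Ma and Srebro [11]. The lower bounds of [11] are for freely chosen real features and do not apply to POCF games.

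Several of our tools are classical: writing a unimodal sequence as a mixture of intervals, Efron's monotonicity property [9], the random-sign argument from margin bounds [1], and the methods of Assouad and Fano [8, 14].

## 3 Preliminaries

A POCF game has agents $[n]$, with $n\ge2$, and candidate coalitions $[k]$. Agent $i$ chooses an action $a_i$ from a family $\mathcal A_i$ of nonempty subsets of $[k]$. A joint action $\mathbf a$ forms the coalitions $C_\ell=\{i:\ell\in a_i\}$.

Each pair $i,j\in C_\ell$ receives a mutual utility $v_{ij}^\ell=v_{ji}^\ell\in[-1,1]$ with unknown mean $d_{ij}^\ell(|C_\ell|)$. Given $\mathbf a$, these utilities are independent across pairs and coalitions. Agent $i$ receives $v_i=\sum_{\ell\in a_i}\sum_{j\in C_\ell\setminus\{i\}}v_{ij}^\ell$.

The game is *size-independent* if the means do not depend on $|C_\ell|$. The definition in [4] is size-independent, while the hard instances there are not. Theorems 1 and 2 hold under either convention.

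### 3.1 Nash Stability and Offline Learning

A joint strategy $\varphi$ is a product of distributions $\varphi_i$ on $\mathcal A_i$. Let $V_i(\varphi)$ be the expected utility of agent $i$, and put
$$\operatorname{Gap}(\varphi)=\max_i\max_{a_i}\,[V_i(a_i,\varphi_{-i})-V_i(\varphi)].$$
The strategy is *$\varepsilon$-Nash stable* ($\varepsilon$-NS) if its gap is at most $\varepsilon$, and NS if its gap is zero. We call $(a_i,\varphi_{-i})$ a *deviation* of $i$ from $\varphi$.

The dataset consists of $M$ independent samples whose joint actions $\mathbf a^1,\dots,\mathbf a^M$ follow an exploration policy $\rho$. *Semi-bandit* feedback records all realized $v_{ij}^\ell$. *Bandit* feedback records only $v_1,\dots,v_n$. For a failure probability $\delta\in(0,1)$, let
$$L=\log(4n^4k/\delta).$$
Our algorithms do not know $\rho$ or any coverage coefficient. Our lower bounds hold even for randomized algorithms that know them.

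### 3.2 Surrogate Minimization

We use the following scheme from [4, 6].

> **Algorithm 1.**
> 1. From the data, construct estimates $\hat V_i(a_i,\varphi_{-i})$ and bonuses $b_i(a_i,\varphi_{-i})\in[0,\infty]$.
> 2. Return a strategy $\varphi^{\rm out}$ that minimizes, up to an additive $\epsilon_{\rm opt}$,
> $$\widehat{\operatorname{Gap}}(\varphi)=\max_i\Big[\max_{a_i}(\hat V_i+b_i)(a_i,\varphi_{-i})-\mathbb E_{a_i\sim\varphi_i}(\hat V_i-b_i)(a_i,\varphi_{-i})\Big].$$

The bonuses are *valid* if $|\hat V_i-V_i|\le b_i$ for all agents and all arguments.

**Lemma 1.** *If the bonuses are valid, then every NS strategy $\varphi^\star$ satisfies*
$$\operatorname{Gap}(\varphi^{\rm out})\le4\max_{i,a_i}b_i(a_i,\varphi^\star_{-i})+\epsilon_{\rm opt}.$$
*If $\varphi^\star$ is pure, this also holds when the minimization is restricted to pure strategies.*

*Proof.* Validity gives $V_i\le\hat V_i+b_i\le V_i+2b_i$ and $V_i-2b_i\le\hat V_i-b_i\le V_i$. Hence $\operatorname{Gap}(\varphi^{\rm out})\le\widehat{\operatorname{Gap}}(\varphi^{\rm out})\le\widehat{\operatorname{Gap}}(\varphi^\star)+\epsilon_{\rm opt}$. The same inequalities show that $\widehat{\operatorname{Gap}}(\varphi^\star)$ exceeds $\operatorname{Gap}(\varphi^\star)=0$ by at most four times the largest bonus at $\varphi^\star$. ∎

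## 4 Semi-Bandit Feedback

We first identify the missing coverage condition (Section 4.1) and then give an algorithm that attains the optimal rate under it (Section 4.2).

### 4.1 The Size Coverage and Balance Assumptions

Fix an NS strategy $\varphi^\star$. The first condition is Assumption 1 of [4], with coalition size coefficient at most $c$.

**Assumption 1 (Coalition Size Coverage).** Every deviation $\psi$ from $\varphi^\star$ satisfies $\psi(|C_\ell|=\alpha)\le c\,\rho(|C_\ell|=\alpha)$ for all $\ell$ and $\alpha$.

A uniformly random set of size $\alpha$ contains a given pair with probability $\alpha(\alpha-1)/(n(n-1))$. The second condition compares $\rho$ with this benchmark.

**Assumption 2 (Balance).** Whenever some deviation of $i$ from $\varphi^\star$ gives positive probability to the event $\{i,j\in C_\ell,\ |C_\ell|=\alpha\}$, with $j\ne i$,
$$\rho(i,j\in C_\ell,\ |C_\ell|=\alpha)\ge\frac1\kappa\cdot\frac{\alpha(\alpha-1)}{n(n-1)}\cdot\rho(|C_\ell|=\alpha).$$

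Every policy that is invariant under permutations of the agents satisfies this with $\kappa=1$. For $\kappa=\infty$ the condition is vacuous.

**Theorem 1.** *Let $n\ge5$, $k\ge2$, $c\ge4$, $\kappa\in[1,\infty]$ and $M\ge1$. For every algorithm with semi-bandit feedback, there are a size-independent game and a policy satisfying Assumptions 1 and 2 at a pure NS strategy such that, with probability at least $1/7$,*
$$\operatorname{Gap}(\varphi^{\rm out})\ge\frac{k}{2000}\min\Big\{1,\ n\sqrt{\kappa c/M}\Big\}.$$

*Proof (Sketch).* Agent 1 must make $\lfloor k/2\rfloor$ separate decisions about joining two agents whom she rarely meets in the data. Appendix A gives the full proof. ∎

**Remark 1.** For $\kappa=\infty$ and $c=4$, the gap stays above $k/2000$ with probability at least $1/7$ for every $M$. This contradicts [4, Theorem 3]. One step that fails is in Appendix E of that paper, where the probability that $i,j$ meet is replaced, in a denominator, by the larger probability that another pair meets.

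### 4.2 Algorithm 1 under Semi-Bandit Feedback

Let $N_{ij}^\ell(\alpha)$ count the samples with $i,j\in C_\ell$ and $|C_\ell|=\alpha$. Let $\hat d_{ij}^\ell(\alpha)$ be the average of $v_{ij}^\ell$ over these samples, or $0$ if there are none. For a deviation $(a_i,\varphi_{-i})$ and $\ell\in a_i$, let $z_j^\ell(\alpha)$ be the probability that $j\in C_\ell$ and $|C_\ell|=\alpha$. We estimate
$$\hat V_i(a_i,\varphi_{-i})=\sum_{\ell\in a_i}\sum_{j\ne i}\sum_\alpha z_j^\ell(\alpha)\,\hat d_{ij}^\ell(\alpha).\tag{1}$$

A mixed strategy can spread over about $\sqrt n$ sizes, so adding one confidence width per size can waste a factor of $n^{1/4}$. However, $z_j^\ell$ is unimodal, so it is enough to control the total error over *intervals* of sizes. For a set $I$ of sizes, define
$$W_{ij}^\ell(I)=\big|\{\alpha\in I:N_{ij}^\ell(\alpha)=0\}\big|+\Big(2L\sum_{\alpha\in I:\,N_{ij}^\ell(\alpha)>0}\frac1{N_{ij}^\ell(\alpha)}\Big)^{1/2}.$$
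Our bonus is
$$b_i(a_i,\varphi_{-i})=\sum_{\ell\in a_i}\sum_{j\ne i}\int_0^1W_{ij}^\ell\big(\{\alpha:z_j^\ell(\alpha)>t\}\big)\,dt.\tag{2}$$

**Theorem 2 (Main Theorem).** *Consider any POCF game, possibly size-dependent, in which Assumptions 1 and 2 hold at a pure or mixed NS strategy. If $M\ge\kappa c\,n^2L^4$, then with probability at least $1-\delta$, Algorithm 1 with (1) and (2) satisfies*
$$\operatorname{Gap}(\varphi^{\rm out})\le680\,nk\sqrt{\frac{\kappa cL}{M}}+\epsilon_{\rm opt}.$$

*Proof (Sketch).* A union bound over intervals makes (2) valid for all mixed strategies at once. We then bound (2) on dyadic ranges of sizes. A large coalition has more terms to estimate, but each of its pairs is observed more often, and the two effects cancel. Appendix B gives the full proof. ∎

Solving the bounds of Theorems 1 and 2 for $M$ gives the sample complexity.

**Corollary 1.** *Under Assumptions 1 and 2, with $\epsilon_{\rm opt}\le\varepsilon/2$, a dataset of size $O(\kappa c\,n^2(k^2L/\varepsilon^2+L^4))$ suffices to find an $\varepsilon$-NS strategy with probability at least $1-\delta$. In the parameter range of Theorem 1, with $\delta<1/7$ and $\varepsilon<k/2000$, every algorithm needs $\Omega(\kappa c\,n^2k^2/\varepsilon^2)$ samples.*

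## 5 Bandit Feedback

As in [4, Theorem 5], games in this section are size-independent. Let $D=(n-1)k$. Let $\mathbf z_i(\mathbf a)\in\{0,1\}^D$ have coordinates $\mathbf 1\{\ell\in a_i\cap a_j\}$ for $j\ne i$ and $\ell\in[k]$. The mean of $v_i$ is $\langle\theta_i,\mathbf z_i(\mathbf a)\rangle$, where $\theta_i=(d_{ij}^\ell)_{j,\ell}$. Put
$$\Sigma_i=\frac1M\sum_{m=1}^M\mathbf z_i(\mathbf a^m)\mathbf z_i(\mathbf a^m)^\top,\qquad h(t)=\min\{t,D\}\log\frac{eD}{\min\{t,D\}}.$$
The function $h$ is nondecreasing. For $t\ge1$ it satisfies $\log(eD)\le h(t)\le D$ and $h(8t)\le8h(t)$.

### 5.1 The Action Coverage Assumption

**Assumption 3 (Action Coverage).** For an NS strategy $\varphi^\star$, every deviation $\psi$ of any agent $i$ from $\varphi^\star$ satisfies $\mathbb E_\psi[\mathbf z_i\mathbf z_i^\top]\preceq\Lambda\Sigma_i$.

This is Assumption 2 of [4], written agent by agent with $\Lambda=1/c_{\rm act}$. We omit the coordinates $j=i$, whose utilities are zero by convention. This only weakens the assumption. If they are kept, the next theorem still holds under the additional condition $\Lambda\ge Kk$.

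**Theorem 3.** *There is an absolute constant $K$ with the following property. Let $n\ge5$, $k\ge3$, $nk\ge K$, $\Lambda\ge K$ and $M\ge K\Lambda(nk)^6$. For every algorithm with bandit feedback, there are a game and a policy such that, with probability at least $1/7$, Assumption 3 holds and*
$$\operatorname{Gap}(\varphi^{\rm out})\ge K^{-1}\sqrt{\Lambda DH/M}.$$
*This is true (a) with $H=D$ and a mixed $\varphi^\star$, and (b) with $H=h(\Lambda)$ and a pure $\varphi^\star$.*

*Proof (Sketch).* We build games in which a learner can reliably reach stability only by approximately identifying a hidden set. Utilities that never appear in the data prevent it from relying on other equilibria. Appendix C gives the full proof. ∎

### 5.2 Algorithm 1 under Bandit Feedback

Let $\hat\theta_i=\Sigma_i^+M^{-1}\sum_m\mathbf z_i(\mathbf a^m)v_i^m$, where $+$ denotes the pseudoinverse. For a deviation with mean feature vector $\bar{\mathbf z}=\mathbb E\,\mathbf z_i$, let $t$ be the least positive integer with $\bar{\mathbf z}\bar{\mathbf z}^\top\preceq t\Sigma_i$. Define
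$$\hat V_i=\langle\hat\theta_i,\bar{\mathbf z}\rangle,\qquad b_i=\sqrt{\frac{Dt\,(2H'+4L)}{M}},\qquad H'=\begin{cases}h(4t)&\text{if }\bar{\mathbf z}\in\{0,1\}^D,\\ D&\text{otherwise.}\end{cases}\tag{3}$$
If no such $t$ exists, set $b_i=\infty$.

**Theorem 4.** *With probability at least $1-\delta$, Algorithm 1 with (3) has the following guarantee. Whenever Assumption 3 holds with $\Lambda\ge1$,*
$$\operatorname{Gap}(\varphi^{\rm out})\le8\sqrt{\frac{\Lambda D\,(H+2L)}{M}}+\epsilon_{\rm opt},$$
*where $H=D$ in general and $H=h(8\Lambda)$ if $\varphi^\star$ is pure.*

*Proof (Sketch).* The general case uses one confidence ellipsoid per agent. For the pure case, we show that the binary vectors covered at level $t$ have VC dimension at most $4t$. Appendix D gives the full proof. ∎

For constant $\delta$ we have $L=O(H)$, so Theorems 3 and 4 match.

**Corollary 2.** *Fix $\delta<1/7$. For $n,k,\Lambda$ as in Theorem 3 and all sufficiently small $\varepsilon$, the sample complexity under Assumption 3 is $\Theta(\Lambda n^2k^2/\varepsilon^2)$. If the covered strategy is pure, it is $\Theta(\Lambda nk\,h(\Lambda)/\varepsilon^2)$.*

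## 6 Conclusions and Future Work

Coverage of coalition sizes supports learning only together with coverage of the pairs inside those coalitions. We determined the resulting sample complexity up to logarithmic factors, and the bandit sample complexity up to constants. Open problems include removing the logarithmic gap in Corollary 1, lowering the threshold on $M$ in Theorem 3, and treating size-dependent utilities under bandit feedback. It also remains to understand when these rates are attainable in polynomial time.

## Appendix A. Proof of Theorem 1

**The games.** Group the coalitions into $R=\lfloor k/2\rfloor$ blocks, each with one *small* and one *large* coalition. A leftover coalition is unused. Every agent chooses one coalition in each block. Let
$$\Delta=\min\Big\{\frac14,\ \frac n{20}\sqrt{\kappa c/M}\Big\},\qquad\sigma\in\{\pm1\}^R.$$
In the small coalition of block $r$, the pairs $\{1,2\}$ and $\{1,3\}$ have $\pm1$-valued utilities with mean $\sigma_r\Delta$. In each large coalition, the pair $\{2,3\}$ has utility $-1$. All other utilities are zero.

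Put agents 2 and 3 in every small coalition, and agent 1 in those with $\sigma_r=1$. Let all remaining choices be large. This strategy is NS, and after any deviation each small coalition has between 1 and 4 members.

**The policy.** With probability $1-4/c$, everybody chooses the large coalitions. Otherwise, draw $\alpha$ uniformly from $\{1,2,3,4\}$ and then a set of $\alpha$ agents. With probability $1/\kappa$ this set is uniform among all such sets, and otherwise it is uniform among those that avoid agent 1. Its members choose all the small coalitions, and the others choose all the large ones.

Every required size has probability at least $1/c$, which gives Assumption 1. Conditionally on its size, each coalition has a uniformly distributed component of weight at least $1/\kappa$, which gives Assumption 2.

**The gap.** Fix an output strategy. Let $x_{ir}$ be the probability that $i$ chooses the small coalition of block $r$, and let $g_{ir}\ge0$ be her best gain within that block. Her best total gain is $\sum_rg_{ir}$. Put $e_r=|x_{1r}-\mathbf 1\{\sigma_r=1\}|$.

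- If $x_{2r}+x_{3r}\ge1/2$, then $g_{1r}=\Delta(x_{2r}+x_{3r})e_r\ge\Delta e_r/2$.
- Otherwise, $g_{2r}\ge(1-x_{2r})(1-x_{3r}-\Delta)\ge1/8\ge\Delta e_r/2$.

Averaging over agents 1 and 2 gives $\operatorname{Gap}\ge(\Delta/4)\sum_re_r$.

**The information.** Agent 1 meets agent 2 in a given small coalition with probability
$$\frac4{\kappa c}\cdot\frac{\mathbb E[\alpha(\alpha-1)]}{n(n-1)}=\frac{20}{\kappa c\,n(n-1)},$$
and the same holds for agent 3. The KL divergence between $\pm1$ variables with means $\Delta$ and $-\Delta$ is $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$. Two data laws that differ only in $\sigma_r$ therefore have divergence at most $120M\Delta^2/(\kappa c\,n(n-1))\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniformly random $\sigma$, it follows that $\mathbb Ee_r\ge1/4$. The variable $R^{-1}\sum_re_r$ lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. The same then holds for some fixed $\sigma$. On this event $\operatorname{Gap}\ge R\Delta/32\ge k\Delta/96$, which implies the theorem. ∎

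## Appendix B. Proof of Theorem 2

The law of a sum of independent Bernoulli variables is supported on an interval. It is also log-concave, by Newton's inequalities for its real-rooted generating polynomial. We need three further properties.

**Lemma 2.** *Let $Y=\sum_jX_j$ be such a sum, with law $p$. For integers $b\ge0$, let $B_b=\{y:2^{b-1}<y\le2^b,\ p(y)>0\}$ and $P_b=\Pr(Y\in B_b)$. Then:*

1. *$\pi_j(y)=\Pr(X_j=1\mid Y=y)$ is nondecreasing on the support of $p$.*
2. *$\displaystyle\int_0^\infty\sqrt{|\{y\in B_b:p(y)>u\}|/u}\;du\le4\sqrt{2P_b}$.*
3. *$\sum_b\sqrt{P_b}\le7$.*

*Proof.* (1) Let $x=\mathbb EX_j$ and let $q$ be the law of $Y-X_j$. Then
$$\pi_j(y)=\frac{xq(y-1)}{xq(y-1)+(1-x)q(y)}.$$
After clearing denominators, $\pi_j(y)\le\pi_j(y+1)$ follows from $q(y-1)q(y+1)\le q(y)^2$.

(2) Assume $B_b$ is nonempty, and let $p$ attain its maximum $p_*$ on $B_b$ at $y_0$. Suppose that $y_0+v\in B_b$ and $p(y_0+v)>u$, with $v\ge1$. Log-concavity gives $p(y_0+w)\ge p_*^{1-w/v}u^{w/v}$ for $0\le w\le v$. By the AM–GM inequality, $P_b\ge(v+1)\sqrt{p_*u}$. This also holds for $v=0$, and the same argument applies to the left of $y_0$. The level set therefore has at most $2P_b/\sqrt{p_*u}$ elements, and the integral is at most
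$$\sqrt{2P_b}\;p_*^{-1/4}\int_0^{p_*}u^{-3/4}\,du=4\sqrt{2P_b}.$$

(3) Let $\mu=\mathbb EY$, which we may assume is positive. For blocks with $2^{b-1}\ge\mu$, Markov's inequality gives $P_b\le\mu/2^{b-1}$, so they contribute at most $(1-2^{-1/2})^{-1}$. There are at most $\mu/2$ blocks with $2^b\le\mu/2$. Since $\operatorname{Var}Y\le\mu$, their total mass is at most $4/\mu$, so by Cauchy–Schwarz they contribute at most $\sqrt2$. At most two blocks remain, and the total is below 7. ∎

**Validity of the bonus.** Condition on the logged joint actions. For a fixed pair and coalition, each sample contributes at most one observation, so these observations are independent. For any interval $I$, Hoeffding's inequality shows that, except with probability $2e^{-L}$,
$$\Big|\sum_{\alpha\in I}\big(\hat d_{ij}^\ell(\alpha)-d_{ij}^\ell(\alpha)\big)\Big|\le W_{ij}^\ell(I).\tag{4}$$
Here each unobserved size contributes an error of at most 1. By a union bound, (4) holds for all pairs, coalitions and intervals with probability at least $1-\delta/2$.

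For any deviation, $z_j^\ell$ is a multiple of a shifted law of a Bernoulli sum. Its level sets are therefore intervals. Substituting $z_j^\ell(\alpha)=\int_0^1\mathbf 1\{z_j^\ell(\alpha)>t\}\,dt$ into $\hat V_i-V_i$ and applying (4) proves validity.

By the Chernoff bound, a count with mean at least $8L$ falls below half its mean with probability at most $e^{-L}$. With probability at least $1-\delta/2$, this happens for none of the $N_{ij}^\ell(\alpha)$. We assume both events from now on.

**Size of the bonus.** Fix a deviation $(a_i,\varphi^\star_{-i})$ and $\ell\in a_i$. Let $Y=|C_\ell|-1$, with law $p$. We index sizes by $y=\alpha-1$ and abbreviate to $z_j(y)$, $N_j(y)$ and $W_j$. In the notation of Lemma 2,
$$z_j(y)=\pi_j(y)p(y),\qquad\sum_j\pi_j(y)=y.$$
Put $U=\kappa cn^2$. Whenever $z_j(y)>0$, Assumptions 1 and 2 give
$$\mathbb EN_j(y)\ge M\,y(y+1)p(y)/U.$$
Call $y$ *rich* if the right-hand side is at least $8L$, and *poor* otherwise. For every subset $I$ of the support of $z_j$, subadditivity of the square root gives
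$$W_j(I)\le\sqrt{2L}\;|\{y\in I\text{ poor}\}|+\sum_b\Big(2L\sum_{y\in I\cap B_b\text{ rich}}\frac1{N_j(y)}\Big)^{1/2}.\tag{5}$$
We take $I=\{y:z_j(y)>t\}$, integrate over $t$, and sum over $j$.

*Poor sizes.* The first term of (5) contributes
$$\sqrt{2L}\sum_{y\text{ poor}}y\,p(y)\le\sqrt{2L}\cdot\frac{8UL}M\sum_{y=1}^{n-1}\frac1{y+1}\le\frac{8\sqrt2\,UL^{5/2}}M\le8\sqrt2\sqrt{\frac{UL}M}.$$
The last step uses $M\ge UL^4$.

*Rich sizes.* Fix a nonempty block $B_b$ and put $\bar\pi_j=\pi_j(\max B_b)$, so that $\sum_j\bar\pi_j\le2^b$. Suppose $y\in B_b$ is rich and $z_j(y)>t$. By Lemma 2(1), $\bar\pi_j>0$ and $p(y)>u:=t/\bar\pi_j$. Since $y(y+1)\ge4^{b-1}$,
$$\frac1{N_j(y)}\le\frac{8U}{M4^bu}.$$
Changing variables from $t$ to $u$ and using Lemma 2(2), the block contributes at most
$$4\sqrt{\frac{UL}M}\;2^{-b}\sum_j\bar\pi_j\int_0^\infty\sqrt{\frac{|\{y\in B_b:p(y)>u\}|}u}\,du\le16\sqrt2\sqrt{\frac{UL}M}\sqrt{P_b}.$$
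By Lemma 2(3), all blocks together contribute at most $112\sqrt2\sqrt{UL/M}$.

Each coalition thus adds at most $120\sqrt2\sqrt{UL/M}\le170\sqrt{UL/M}$ to the bonus. There are at most $k$ coalitions, and Lemma 1 completes the proof. ∎

## Appendix C. Proof of Theorem 3

We prove the mixed case (a) and the pure case (b) together. Constants hidden in $O(\cdot)$ and $\asymp$ are absolute and do not depend on $K$, which is chosen last.

### C.1 The Games and the Policy

Let $n_0=\lfloor(n-3)/2\rfloor$ and $r=\lfloor(k-1)/2\rfloor$. Coalitions $1,\dots,r$ are *active*, and one further coalition is called $o$. The remaining $k_0\ge k/3$ are *background* coalitions, which belong to every action of every agent. A *cell* is a pair $e=(j,\ell)\in[n_0]\times[r]$. There are $Q=n_0r\asymp nk$ cells.

Actions are described by bits, and all combinations are allowed.

- *Worker* $j\in[n_0]$ joins the active coalition $\ell$ if $x_{j\ell}=1$.
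- *Monitor* $j\in[n_0]$ joins the active coalition $\ell$ if $y_{j\ell}=1$.
- The *reference* is always in $o$, and joins all active coalitions if $x_0=1$.
- The *judge* joins $o$ and all active coalitions if $q=1$.
- The *trap* joins all active coalitions if $t=1$.

A leftover agent belongs only to the background coalitions.

A game is indexed by a set $S$ of $s$ cells and a sign $\sigma$. Background utilities have the mean-zero density $f(v)=30(\frac14-v^2)_+^2$. All other utilities are deterministic, and they are zero unless listed below.

| Pair | Coalition | Utility |
|---|---|---|
| judge, worker $j$ | active $\ell$ | $-\Delta$ if $(j,\ell)\in S$, otherwise $\Delta$ |
| judge, reference | $o$ | $\tau$ |
| judge, reference | $1$ | $\omega\Delta s/2$ |
| judge, trap | $1$ | $\sigma$ |
| monitor $j$, worker $j$ | each active | $\omega$ |
| monitor $j$, reference | each active | $-\omega$ |
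| monitor $j$, trap | each active | $\omega\sigma$ |

Let $K_0=57(16/3)^2$. The parameters are as follows.

| Case | $\omega$ | $s$ | $\lambda$ | $\tau$ |
|---|---|---|---|---|
| mixed | $1$ | $\lfloor Q/16\rfloor$ | $24K_0/(\Lambda s)$ | $\Delta/2$ |
| pure | $0$ | $\lfloor\min\{\Lambda/K_0,Q\}/16\rfloor$ | $4K_0s/\Lambda$ | $\Delta s$ |

For a small absolute constant $\gamma>0$ fixed in Section C.4, set
$$H_0=\frac s2\log\frac Q{4s},\qquad\Delta^2=\frac{\gamma\,nk\,H_0}{M\lambda s}.$$
For large $K$, both cases satisfy $s\ge1$, $\lambda\le1/4$, $H_0\ge4\log2$ and $H_0\asymp H$. Substituting the parameters and using $M\ge K\Lambda(nk)^6$ gives
$$\tau\asymp\sqrt{\Lambda DH/M},\qquad\Delta s\le2s\tau=O\big(K^{-1/2}/(nk)\big).\tag{6}$$
In particular $\Delta s\le1$, so all utilities lie in $[-1,1]$.

The policy draws $p$ uniformly from $\{\frac14,\frac12,\frac34\}$ and independently chooses one of four modes. *Random* bits are independent Bernoulli$(p)$ variables given $p$. The $x$-bits include $x_0$, and bits that are not mentioned are zero.

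1. With probability $1/4$, the $x$-bits and $y$-bits are random.
2. With probability $1/4$, the $x$-bits are random and $t=1$.
3. With probability $\lambda$, the $x$-bits are random and $q=1$.
4. With probability $1/2-\lambda$, $q=1$.

The trap never meets the judge or a monitor in an active coalition. Hence the law of the data does not depend on $\sigma$.

### C.2 Stability Reveals the Hidden Set

For a mixed strategy, we use the name of each bit for the probability that it equals 1. Define
$$F=\tau+\frac{\omega\Delta s}2x_0+\Delta\Big(\sum_{e\notin S}x_e-\sum_{e\in S}x_e\Big),\qquad Z=q+\omega\sum_ey_e,$$
where the sums range over cells. Each agent's expected utility is affine in her own bits. The coefficient of $q$ is $F+\sigma t$, that of $t$ is $\sigma Z$, and that of $y_e$ is $\omega(x_e-x_0+\sigma t)$.

Define $\varphi^\star$ by $q=t=0$, $y=0$, and $x_e=0$ for $e\notin S$. In the pure case, let $x_0=0$ and $x_e=1$ for $e\in S$. In the mixed case, let $x_0$ and the bits in $S$ be independent Bernoulli$(1/s)$ variables. Then $F=Z=0$, no monitor has a positive coefficient, and the workers and the reference are indifferent. So $\varphi^\star$ is NS.

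From any strategy, define $\hat x\in[0,1]^Q$ as follows. In the pure case, $\hat x_e=x_e$. In the mixed case, $\hat x_e=\min\{x_e/x_0,1\}$, with $\hat x=0$ if $x_0=0$.

**Lemma 3.** *If $\|\hat x-\mathbf 1_S\|_1\ge s/2$, then the strategy has gap at least $\tau/4$ for at least one sign $\sigma$.*

*Proof.* Let $g$ be the larger of the two gaps. Since $\tau\le1$, we may assume $g\le1/4$. The trap's deviations in the two games give $(1-t)Z\le g$ and $tZ\le g$. Thus $Z\le2g\le1/2$.

Now take $\sigma=1$. The judge's deviation gives $(1-q)(F+t)\le g$, so $F\le2g$. In the pure case $F=\Delta\|\hat x-\mathbf 1_S\|_1\ge\tau/2$, which proves the claim.

In the mixed case, the monitors' deviations give $(1-y_e)(x_e-x_0+t)\le g$, so $x_e\le x_0+2g$. Hence $x_0\hat x_e\le x_e\le x_0\hat x_e+2g$, and
$$2g\ge F\ge\frac\Delta2+\Delta x_0\Big(\|\hat x-\mathbf 1_S\|_1-\frac s2\Big)-2g\Delta s\ge\tau-2g.\qquad∎$$

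### C.3 Verifying Action Coverage

**Lemma 4.** *If $P$ is a multilinear polynomial of degree at most two in random bits, then the sum of its squared coefficients is at most $K_0\,\mathbb EP^2$.*

*Proof.* Call the bits $\beta_e$ and expand $P=\sum_Tc_T(p)\prod_{e\in T}(\beta_e-p)$. Each $c_T$ is a polynomial in $p$ of degree at most two, and the numbers $c_T(0)$ are the coefficients of $P$. Orthogonality gives $\mathbb E[P^2\mid p]\ge(3/16)^2\sum_Tc_T(p)^2$. Also $c_T(0)=3c_T(\frac14)-3c_T(\frac12)+c_T(\frac34)$, so $c_T(0)^2\le57\,\mathbb Ec_T(p)^2$. ∎

Fix an agent $i$ and $u\in\mathbb R^D$, and put $P=\langle u,\mathbf z_i\rangle$. Within each mode, $P$ is a polynomial as in Lemma 4. Let $\mathbf a$ lie in the support of a mode of probability $\lambda'$. Let $A(\mathbf a)\le D$ count the memberships of agents other than $i$ in active coalitions. At most $1+A(\mathbf a)$ monomials of $P$ are nonzero at $\mathbf a$, so Cauchy–Schwarz gives
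$$P(\mathbf a)^2\le\frac{(1+A(\mathbf a))K_0}{\lambda'}\,\mathbb E_\rho P^2.\tag{7}$$

The judge's deviation to $q=1$ is supported in mode 3. The trap's deviation to $t=1$ is supported in mode 2. All other deviations are supported in mode 1. We claim that every deviation $\psi$ of $i$ satisfies
$$\mathbb E_\psi P^2\le(\Lambda/2)\,\mathbb E_\rho P^2.\tag{8}$$

In the pure case $A\le s$, and (7) gives the factor $2sK_0/\lambda=\Lambda/2$.

In the mixed case $\mathbb E_\psi A\le1+r/s\le33$, so modes 1 and 2 give the factor $136K_0\le\Lambda/2$. For the judge's deviation to $q=1$, write $P=c_*+\langle\mathbf c,x\rangle$ on mode 3. Mode 4 gives $c_*^2\le4\mathbb E_\rho P^2$, and Lemma 4 gives $\|\mathbf c\|^2\le(K_0/\lambda)\mathbb E_\rho P^2$. Under $\varphi^\star$,
$$\mathbb E\langle\mathbf c,x\rangle^2\le\Big(\frac1s+\frac{s+1}{s^2}\Big)\|\mathbf c\|^2\le\frac3s\|\mathbf c\|^2.$$
The resulting factor is $8+6K_0/(\lambda s)=8+\Lambda/4\le\Lambda/2$. This proves (8).

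If the coordinates $j=i$ are kept, they add at most $k$ monomials in mode 1 and only constants for the two special deviations. Then (8) still holds when $\Lambda\ge Kk$.

To pass to the sample, we use the matrix Chernoff bound [13]. It states that a sum of $M$ independent positive semidefinite $d\times d$ matrices, each with mean $I$ and norm at most $R$, dominates $(M/2)I$ except with probability $de^{-M/(8R)}$. Apply it to $\mathbf z_i\mathbf z_i^\top$, normalized on the range of its mean. By (7), we may take $R=(1+nk)K_0/\lambda=O(\Lambda(nk)^2)$. For large $K$, with probability at least $19/20$, we obtain $\Sigma_i\succeq\frac12\mathbb E_\rho[\mathbf z_i\mathbf z_i^\top]$ for every $i$. Together with (8), this is Assumption 3.

### C.4 The Data Do Not Reveal the Hidden Set

A shift of $f$ has infinite divergence from $f$, so we first modify it slightly.

**Lemma 5.** *For all sufficiently small $|w|$, there is a density $g_w$ within total variation distance $O(|w|^3)$ of $f_w=f(\cdot-w)$ such that $\mathrm{KL}(g_w\|f)=O(w^2)$.*

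*Proof.* Let $g_w$ be $f_w$ conditioned on $I=\{v:|v|\le\frac12-|w|\}$. The function $\sqrt f$ is $\sqrt{30}$-Lipschitz and vanishes at $\pm\frac12$. Hence both $f$ and $f_w$ put mass $O(|w|^3)$ outside $I$, which gives the first claim.

On $I$ we have $\sqrt f\ge\sqrt{30}\,|w|/2$. Therefore $\sqrt{f_w}\le3\sqrt f$ and $(f_w-f)^2/f\le480w^2$ there. It follows that
$$\int_I\frac{f_w^2}f=\int_I\frac{(f_w-f)^2}f+2\int_If_w-\int_If\le1+O(w^2).$$
Thus $\mathrm{KL}(g_w\|f)\le\log\int g_w^2/f=O(w^2)$. ∎

Let $S$ be uniform among the sets of $s$ cells. Given $\mathbf a$, the feedback vector is $\mu_S(\mathbf a)+B\xi$. Here $\mu_S(\mathbf a)\in\mathbb R^n$ is its mean, $\xi$ lists the background utilities, and $B$ is the unsigned incidence matrix of $k_0$ copies of the complete graph. We have
$$BB^\top=k_0\big((n-2)I+\mathbf 1\mathbf 1^\top\big)\succeq(nk/5)I.$$
Put $\bar\mu=\mathbb E_S\mu_S$, $\nu=\mu_S-\bar\mu$ and $w=B^\top(BB^\top)^{-1}\nu$. The feedback then equals $\bar\mu+B(\xi+w)$, and $\|w\|^2\le5\|\nu\|^2/(nk)$.

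The vector $\nu$ vanishes outside mode 3. In mode 3, let $X$ be the set of cells whose worker bit is 1. The judge's coordinate of $\nu$ is $-2\Delta(|S\cap X|-s|X|/Q)$. A worker's coordinate is the same expression with $X$ restricted to her own cells, and all other coordinates vanish. A hypergeometric variable has variance at most its mean, so $\mathbb E_S\|\nu\|^2\le8\Delta^2s$. Also $\|\nu\|_1\le6\Delta s$. Consequently,
$$M\,\mathbb E_{S,\mathbf a}\|w\|^2\le\frac{40M\lambda\Delta^2s}{nk}=40\gamma H_0,\qquad\|w\|_\infty\le6\Delta s.$$

Consider a modified experiment in which the coordinates $\xi_e+w_e$ are replaced by independent draws from $g_{w_e}$. By Lemma 5 and (6), this changes the joint law of $S$ and the data by $O(\Delta sH_0)=O(K^{-1/2})\le1/10$ in total variation.

The data law with feedback $\bar\mu+B\xi$ does not depend on $S$. The mutual information $\mathcal I$ between $S$ and the modified data is at most their average divergence from this law. By data processing and Lemma 5, $\mathcal I=O(\gamma H_0)$. Fix $\gamma$ so that $\mathcal I\le H_0/4$.

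Call $\hat x$ *successful* if $\|\hat x-\mathbf 1_S\|_1<s/2$. Two sets for which the same $\hat x$ is successful share more than $s/2$ cells. A fixed $\hat x$ is therefore successful with probability at most
$$\binom s{\lceil s/2\rceil}(s/Q)^{\lceil s/2\rceil}\le(4s/Q)^{s/2}=e^{-H_0}.$$
Fano's inequality (see [8]) states that when every fixed guess succeeds with probability at most $e^{-H_0}$, every estimator succeeds with probability at most $(\mathcal I+\log2)/H_0$. Here that bound is at most $1/2$.

In the original experiment, the vector $\hat x$ obtained from the algorithm's output thus fails with probability at least $2/5$. Choose $\sigma$ uniformly and independently. By Lemma 3, the gap is at least $\tau/4$ with probability at least $1/5$. With probability at least $1/5-1/20>1/7$, Assumption 3 holds as well. The same is then true for some fixed $(S,\sigma)$, and (6) completes the proof. ∎

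## Appendix D. Proof of Theorem 4

**Lemma 6.** *Let $\Sigma\succeq0$ be a $D\times D$ matrix with diagonal entries at most 1, and let $t$ be a positive integer. Then $\mathcal Z_t=\{z\in\{0,1\}^D:zz^\top\preceq t\Sigma\}$ has at most $e^{h(4t)}$ elements.*

*Proof.* Suppose $\mathcal Z_t$ shatters a set $T$ of coordinates. For each sign vector $u$ on $T$, extended by zeros, there are $z,z'\in\mathcal Z_t$ with $\langle u,z-z'\rangle=|T|$. Hence $|T|^2\le4t\,u^\top\Sigma u$. Averaging over $u$ gives $|T|^2\le4t|T|$, so the VC dimension is at most $4t$.

By the Sauer–Shelah lemma [12], a subset of $\{0,1\}^D$ with VC dimension at most $v$, where $1\le v\le D$, has at most $(eD/v)^v$ elements. Take $v=\min\{4t,D\}$. ∎

Condition on the logged joint actions and fix $i$. The noise $\eta_m$ in $v_i^m$ is a sum of at most $D$ independent centered variables, each with range of length at most 2. By Hoeffding's lemma,
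$$\zeta=(DM)^{-1/2}(\Sigma_i^+)^{1/2}\sum_m\mathbf z_i(\mathbf a^m)\eta_m$$
satisfies $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{\|u\|^2/2}$ for all $u$. If $zz^\top\preceq t\Sigma_i$, then $z$ lies in the range of $\Sigma_i$, and
$$\langle\hat\theta_i-\theta_i,z\rangle=\sqrt{D/M}\,\big\langle(\Sigma_i^+)^{1/2}z,\ \zeta\big\rangle,\qquad\|(\Sigma_i^+)^{1/2}z\|^2\le t.\tag{9}$$

For an independent standard Gaussian vector $G$,
$$\mathbb Ee^{\|\zeta\|^2/4}=\mathbb Ee^{\langle G,\zeta\rangle/\sqrt2}\le\mathbb Ee^{\|G\|^2/4}=2^{D/2}.$$
So $\|\zeta\|^2\le2D+4L$ except with probability $e^{-L}$. By (9), this validates (3) whenever $H'=D$.

The remaining case is a binary $z$ with $4t<D$. The sets $\mathcal Z_t$ depend only on the logged actions. By Lemma 6 and a union bound, except with probability $2e^{-L}$, the error in (9) is at most $\sqrt{2Dt(h(4t)+L)/M}$ in absolute value for all $z\in\mathcal Z_t$. Summing over $t$ and $i$, the bonuses are valid except with probability $n(1+D/2)e^{-L}\le\delta$.

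Under Assumption 3, every deviation from $\varphi^\star$ satisfies $\bar{\mathbf z}\bar{\mathbf z}^\top\preceq\mathbb E[\mathbf z_i\mathbf z_i^\top]\preceq\Lambda\Sigma_i$. Thus $t\le\lceil\Lambda\rceil\le2\Lambda$. If $\varphi^\star$ is pure, then $\bar{\mathbf z}$ is also binary. In both cases the bonus is at most $2\sqrt{\Lambda D(H+2L)/M}$, and Lemma 1 completes the proof. ∎
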